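# Iterated-Logarithm Staleness in Dynamo-Style Coded Storage with a Fixed Read Quorum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erasure coding saves memory in a distributed store, but a read succeeds only if the nodes it contacts hold enough of one version. We study what this costs in age of information. A source writes independent versions to $n$ nodes with shifted exponential delays. Each node has room for a fraction $\alpha$ of one version, and a client makes a single instantaneous read of $r$ random nodes. For fixed $r\ge2$ and $\alpha$, and $n\to\infty$, we bound the minimum average age over all codes, including nonlinear codes that mix versions, and over all adaptive write policies. Write times and the index of the decoded version are assumed not to depend on the data values. The age stays bounded if and only if $\alpha\ge1$. For $\alpha<1$, it is infinite below an explicit threshold. From that threshold on it lies, up to constant factors, between the square root and the first power of the $m$-fold iterated logarithm $\log^{(m)}n$, where $m=\lfloor\alpha r+1/(\lfloor r/2\rfloor+1)\rfloor-1$. We find the exact order except in windows of width at most $2/(r+2)$ in $\alpha r$. In particular, for $\alpha=k/r$ with integer $2\le k<r$, the minimum age is $\Theta((\log^{(k-1)}n)^{2/3})$.

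## I. Introduction

Key-value stores such as Dynamo [1] keep a data item on $n$ nodes, finish a write once $w$ nodes have acknowledged it, and serve a read from $r$ nodes. They are often run with $w+r\le n$, so some reads return old data [2]. Zhong, Yates and Soljanin [3] measured this staleness by the age of information [4], which is the time since the returned version was generated. For shifted exponential write delays, they computed the average age and optimized $w$ for large $n$ and given $r$. The optimized age stays bounded as $n$ grows. A leader-based variant was studied in [5]. In both analyses every node stores a full copy.

For static data, full copies are wasteful. With a maximum distance separable (MDS) code, each node needs only $1/r$ of the item. For changing data, a partial write quorum can leave $r$ nodes with fragments of $r$ different versions, from which nothing can be decoded. Wang and Cadambe [6] formalized this difficulty as multi-version coding. Suppose there are $\nu$ large versions and any $r$ nodes must decode their latest common version or a later one. Then each node must store essentially at least $\nu/(r+\nu-1)$ of a version. Related bounds are known for shared memory emulation [7], [8] and for nodes with side information [9]. These results impose consistency on every execution. They do not bound the age seen by a client that accepts any version. Work on coding and age, such as [10], [11], concerns transmission to a receiver rather than limited memory at the nodes.

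In this work, we ask how fresh a read can be in the model of [3] when a node holds only a fraction $\alpha<1$ of the item. We take the versions to be independent, fix $r$ and $\alpha$, and let $n$ grow. Under the assumptions of Section II, no code and no write policy keeps the age bounded. However, once the age is finite, each additional $1/r$ of storage applies exactly one more logarithm to its growth rate. For $r\ge5$, the minimum ages at $\alpha=2/r$, $3/r$ and $4/r$ have orders

$$(\log n)^{2/3},\qquad(\log\log n)^{2/3},\qquad(\log\log\log n)^{2/3}.$$

Theorem 1 gives the exact thresholds at which the number of logarithms changes. It also gives the outer exponent, except in a window below each threshold, where we only show that the exponent is between $1/2$ and $2/3$.

The cause is the presence of stragglers on many time scales. Nodes that stopped receiving writes at widely separated times share no recent version, so they must all hold part of an older one. Stragglers spread over a time $D$ are read together with probability $e^{-O(D)}$. This older version can therefore be exponentially old in $D$, but not much older. The same reasoning applies again on that longer scale, until $D$ reaches order $\log n$. Our converse shows that each scale costs a further $1/r$ of storage, however the versions are mixed.

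Several ingredients are borrowed. Keeping old fragments until a new version is safely written is standard in coded storage [12]. One of our two schemes uses the two-version allocation of [6]. Exchanging nodes one at a time until the decoded version changes is the converse technique of [6], [7]. We also use the canonical Ramsey theorem [13] and Han's inequality [14].

## II. System Model and Metric

### A. Staleness in Coded Dynamo-style Systems

A source generates versions of a data item at times of its choosing, finitely many in any bounded interval. The version with time stamp $u$ is $V_u$, and $V_{\le s}$ denotes all versions with stamps at most $s$. Versions are independent and uniform on $B$ bits. Entropy is measured in units of $B$ bits, so $H(V_u)=1$.

The source may have one transmission in progress to each node, and may cancel or start a transmission at any time. Each transmission has an independent shifted exponential delay with CDF $1-e^{-\lambda(x-c)}$, $x\ge c$, whatever its size. Acknowledgements are instantaneous. The source's timing decisions may depend on past acknowledgements and private randomness, but not on the values of the versions. We call the record of these events and random choices the *timing history*.

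Each node stores at most $\alpha B$ bits, initially a function of $V_0$. Its content changes only at a delivery. The new content may be any function of the versions generated so far. That function may depend on the node and on the timing history so far.

A client reads a uniformly random set $\mathcal R$ of $r$ nodes, chosen independently of everything else. The read is instantaneous and is not retried. The set $\mathcal R$ *decodes* $u$ if, for the given timing history, $V_u$ is a function of its contents. Thus metadata is free, and decodability does not depend on the data values. The age $\Delta_{\mathcal R}(t)$ is $t$ minus the newest stamp that $\mathcal R$ decodes at time $t$, and is infinite if there is none. The average age is

$$\Delta=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau \mathrm E[\Delta_{\mathcal R}(t)]\,dt .$$

Let $\Delta_n^*$ be the infimum of $\Delta$ over all schemes and all $B$.

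Our constructions use only the write operation of [3]: the source transmits to all nodes, waits for $w$ acknowledgements, and cancels the rest. The only metadata they need is the index of the last write received by each node.

Throughout, $r\ge2$, $\alpha$, $\lambda$ and $c$ are fixed, and implied constants may depend on them. Logarithms are natural, and $\log^{(m)}$ is the $m$-fold iterate. We write

$$\rho=\alpha r,\qquad q=\lfloor r/2\rfloor+1,\qquad \sigma=2-\frac1q .$$

### B. Order Statistics

A write has *depth* $d$ if its quorum size is $w=n-\lfloor ne^{-d}\rfloor$. Its duration $Y$ is the $w$-th smallest of $n$ independent delays.

**Lemma 1.** *For $1\le d\le\log n+1$, we have $\mathrm E[Y]=d/\lambda+O(1)$ and $\mathrm{Var}[Y]=O(1)$. The write quorum is independent of $Y$. It fails to contain a given set of $r$ nodes with probability at most $re^{-d}$.*

*Proof.* By the standard formulas [15],

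$$\mathrm E[Y]=c+\frac1\lambda\sum_{k=n-w+1}^n\frac1k,\qquad \mathrm{Var}[Y]=\frac1{\lambda^2}\sum_{k=n-w+1}^n\frac1{k^2}.$$

The moment bounds follow from $ne^{-d}\le n-w+1\le(1+e)ne^{-d}$. The ranks of the delays are uniform and independent of their order statistics, so each node is missed with probability at most $e^{-d}$. ∎

## III. Age Analysis

We first give two schemes. Both write most versions with small depth. Occasionally they write a version with much greater depth and keep it as a checkpoint.

**Lemma 2.** *Let $m\ge1$ be a fixed integer.*

1. *If $\rho\ge m+1$, then $\Delta_n^*=O((\log^{(m)}n)^{2/3})$.*
2. *If $\rho\ge m+1-1/q$, then $\Delta_n^*=O(\log^{(m)}n)$.*

*Proof.* Encode each version with a Reed–Solomon code of dimension $rq$ and length $nrq$, and reserve $rq$ coded symbols for each node. A fragment of size $f$ consists of the first $frq$ of the node's symbols. A set of nodes decodes a version whenever its fragment sizes for that version add up to at least 1.

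Put $d_m=\log n+1$ and $d_{i-1}=2\log d_i$ for $2\le i\le m$. For large $n$ these depths increase with $i$, and $d_1=\Theta(\log^{(m)}n)$. For $2\le i\le m$, let $N_i$ be the least power of two that is at least $d_i^2$. The lowest levels are specified separately for each scheme.

Both schemes run in consecutive rounds $j=1,2,\dots$. Version number $j$ is generated at the start of round $j$, which lasts $Y_j$. The *level* of round $j$ is the largest $i\le m$ such that $N_i$ divides $j$. Writes in a round of level $i$ have depth $d_i$. In particular, rounds of level $m$ reach every node. The initial contents count as a round 0 of level $m$ and duration zero.

The $i$-th checkpoint of round $j$ is the version numbered

$$b_i(j)=N_i\lfloor (j-1)/N_i\rfloor .$$

Its age at the start of round $j$ is $S_{i,j}=\sum_{b_i(j)\le j'<j}Y_{j'}$.

Each schedule has period $N_m$, and each period ends with a write to all nodes. Hence the durations of the periods are i.i.d. The area under the age curve in a period depends only on the delays in that period and the previous one. By Wald's identity and the renewal theorem, $\Delta$ is at most the mean area of a period divided by its mean duration. We fix $\mathcal R$ and write $\langle\cdot\rangle$ for expectation averaged over the rounds of a period other than the first.

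*Part 1.* Put $d_0=d_1^{2/3}$ and $N_0=1$, and let $N_1$ be the least power of two that is at least $d_0$. Round $j$ is a single write. It gives each node a fragment of size $1/r$ of version $j$ and of each of $b_1(j),\dots,b_m(j)$. This uses storage at most $(m+1)/r$.

Let $\mu_{i,j}$ indicate that $\mathcal R$ is not contained in the quorum of round $b_i(j)$, and put $\mu_{0,j}=1$. Every round from $b_i(j)$ to $j$ carries version $b_i(j)$. So if $\mu_{i,j}=0$, then $\mathcal R$ decodes that version throughout round $j$. Since $\mu_{m,j}=0$, the age at time $x$ into round $j$ is at most

$$x+\Gamma_j,\qquad\text{where}\quad \Gamma_j=\sum_{i=1}^m\mu_{i-1,j}S_{i,j}. \tag{1}$$

By Lemma 1, the indicators are independent of the durations. Since $e^{-d_{i-1}}=d_i^{-2}\le2/N_i$, they satisfy

$$\mathrm E[\mu_{i-1,j}]\le 4r/N_i\qquad(2\le i\le m). \tag{2}$$

Each $Y_{j'}$ occurs in at most $N_i$ of the sums $S_{i,j}$. Therefore $\langle\Gamma\rangle\le(N_1+4rm)\langle Y\rangle$.

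Let $\xi_j$ be the largest delay to a node of $\mathcal R$ in round $j$. It has mean $O(1)$ and is independent of $\Gamma_j$. For $x\ge\xi_j$ the age is just $x$, so the area in round $j$ is at most $Y_j^2/2+\xi_j\Gamma_j$. Lemma 1 gives $\langle Y\rangle=\Omega(d_0)$ and

$$\langle Y^2\rangle=O\Big(\sum_{i=0}^m d_i^2/N_i\Big)=O\big(d_0^2+d_1^2/d_0+m\big)=O(d_0^2).$$

Thus $\Delta=O(\langle Y^2\rangle/\langle Y\rangle+N_1)=O(d_0)$.

*Part 2.* Put $N_1=1$, so the lowest level is 1. Round $j$ now consists of two writes. Both carry fragments of size $1/r$ of $b_2(j),\dots,b_m(j)$. The remaining space follows [6, Construction 1]:

- The first write carries $1/q$ of version $j$ and $\sigma/r-1/q$ of version $j-1$.
- The second write carries $\sigma/r$ of version $j$.

These sizes are nonnegative multiples of $1/(rq)$, because $2q-1\ge r$. The storage used is at most $(m-1+\sigma)/r\le\alpha$.

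Let $\mu_{1,j}=0$ if $\mathcal R$ lies in the quorums of both the second write of round $j-1$ and the first write of round $j$, and let $\mu_{1,j}=1$ otherwise. Suppose $\mu_{1,j}=0$, and consider a moment of the first write at which $k$ nodes of $\mathcal R$ have been updated. If $k\ge q$, they decode version $j$. Otherwise the fragments of version $j-1$ in $\mathcal R$ have total size $\sigma-k/q\ge1$. During the second write, every node of $\mathcal R$ holds at least $1/q$ of version $j$. So $\mathcal R$ decodes version $j-1=b_1(j)$ or version $j$ throughout the round.

For $i\ge2$, define $\mu_{i,j}$ as before, using the second write of round $b_i(j)$. Then (1) and (2) hold again, and the area in round $j$ is at most $Y_j^2+Y_j\Gamma_j$. From $2Y_jY_{j'}\le Y_j^2+Y_{j'}^2$ we get $\langle YS_i\rangle\le N_i\langle Y^2\rangle$. The mean area per round is therefore at most $(2+4rm)\langle Y^2\rangle=O(d_1^2)$. Since $\langle Y\rangle=\Omega(d_1)$, we obtain $\Delta=O(d_1)$. ∎

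We turn to lower bounds for $\alpha<1$, and choose the unit of time so that $\lambda=1$. The first bound says that with too little storage some read quorum never advances.

**Lemma 3.** *If $\rho<\sigma$, then $\Delta_n^*=\infty$ for all sufficiently large $n$.*

Now take any scheme with finite average age, and put $A=\Delta+1$. Choose $\tau\ge n$ such that the expected age averaged over $[0,\tau]$ is at most $A$. Let $T$ be uniform on $[0,\tau]$ and let $I$ be a uniform node, independent of each other and of the system.

A *cell* is the content of a given node at a given time. All entropies are taken with the timing history fixed, and we write $H_s(\cdot)=H(\cdot\mid V_{\le s})$. A cell $z$ at time $t$ is *$(\varphi,L)$-heavy* if $H_{t-L}(z)\ge\varphi$. Informally, it spends at least $\varphi$ of its storage on versions from the *window* $(t-L,t]$. Let $\mathcal P(\varphi,L)$ be the statement

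$$\Pr\{\text{the cell of node $I$ at time $T$ is $(\varphi,L)$-heavy}\}\ge 1/L .$$

This statement remains true when $L$ is increased, and it is false whenever $\varphi>\alpha$. In the next two lemmas, $C\ge2$ is a constant depending only on $r$ and $\alpha$.

**Lemma 4.** *Let $(\beta,\theta)$ be any one of the pairs*

$$(2,\;1),\qquad\Big(3-\frac4{r+2},\;\frac32\Big),\qquad\Big(3-\frac1q,\;2\Big).$$

*If $n\ge\exp(CA^\theta)$, then $\mathcal P(\beta/r,\exp(CA^\theta))$ holds.*

**Lemma 5.** *If $\mathcal P(\varphi,L)$ holds, $L\ge A$ and $n\ge\exp(CL^2)$, then $\mathcal P(\varphi+1/r,\exp(CL^2))$ holds.*

Lemmas 3–5 are proved in the appendix.

**Theorem 1.** *In the model of Section II, fix $r\ge2$ and $0<\alpha<1$, and let $m=\lfloor\rho+1/q\rfloor-1$. If $m\le0$, then $\Delta_n^*=\infty$ for all sufficiently large $n$. If $m\ge1$, then as $n\to\infty$:*

1. *for $m+1-\frac1q\le\rho<m+1$,*
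$$\Delta_n^*=\Theta\big(\log^{(m)}n\big);$$
2. *for $m+1\le\rho<m+2-\frac4{r+2}$,*
$$\Delta_n^*=\Theta\big((\log^{(m)}n)^{2/3}\big);$$
3. *for the remaining values $m+2-\frac4{r+2}\le\rho<m+2-\frac1q$,*
$$\Omega\big((\log^{(m)}n)^{1/2}\big)\le\Delta_n^*\le O\big((\log^{(m)}n)^{2/3}\big).$$

*Proof.* The case $m\le0$ is Lemma 3, and the upper bounds follow from Lemma 2.

For the lower bounds in cases 1, 2 and 3, take respectively the first, second and third pair $(\beta,\theta)$ of Lemma 4. In each case $\beta+m-1>\rho$. Given a scheme with finite age, define

$$L_1=\exp(CA^\theta),\qquad L_{i+1}=\exp(CL_i^2).$$

Suppose $n\ge L_m$. Then Lemma 4 and $m-1$ applications of Lemma 5 give $\mathcal P((\beta+m-1)/r,L_m)$. This is false because $(\beta+m-1)/r>\alpha$. Hence $n<L_m$.

Put $y_i=3\log L_i$. Since $L_i\ge e^C\ge3C$, we have $y_{i+1}=3CL_i^2\le L_i^3=e^{y_i}$. As $\log n\le y_m$, it follows that

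$$\log^{(m)}n\le y_1=3C(\Delta+1)^\theta .$$

The constant does not depend on the scheme or on $B$, so the lower bounds follow. ∎

**Corollary 1.** *For fixed $r\ge2$ and $\alpha>0$, the minimum average age stays bounded as $n\to\infty$ if and only if $\alpha\ge1$.*

**Corollary 2.** *If $\alpha=k/r$ for fixed integers $2\le k<r$, then $\Delta_n^*=\Theta((\log^{(k-1)}n)^{2/3})$.*

In Corollary 1, necessity is Theorem 1. Sufficiency follows from [3, Theorem 1], using replication with $w=\lceil n/2\rceil$. Corollary 2 is case 2 of Theorem 1 with $m=k-1$, since $4/(r+2)<1$ for $r\ge3$.

## IV. Evaluation

We evaluate Theorem 1 for several read quorum sizes. For $r=2$ the classification is complete. For large $n$, the minimum age is infinite when $\alpha<3/4$, has order $\log n$ when $3/4\le\alpha<1$, and is bounded when $\alpha\ge1$. Storing 99% of a copy thus gives the same order of staleness as storing 75%.

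For $r=3$, every case of the theorem occurs.

| Storage per node | Order of $\Delta_n^*$ |
|---|---|
| $\alpha<1/2$ | infinite |
| $1/2\le\alpha<2/3$ | $\log n$ |
| $2/3\le\alpha<11/15$ | $(\log n)^{2/3}$ |
| $11/15\le\alpha<5/6$ | between $(\log n)^{1/2}$ and $(\log n)^{2/3}$ |
| $5/6\le\alpha<1$ | $\log\log n$ |
| $\alpha\ge1$ | bounded |

Since $q\le(r+2)/2$, each interval in case 3 has length at most $2/(r+2)$ in $\rho$. These intervals therefore cover a vanishing share of the storage range as $r$ increases.

Larger read quorums allow large savings with very slow growth in age. For $r=20$, one fifth of the memory used by replication gives age of order $(\log\log\log n)^{2/3}$. These are statements about growth rates. The lower bounds involve Ramsey numbers and do not give useful numerical estimates for small systems.

## V. Conclusion

We have studied the tradeoff between storage and staleness in a Dynamo-style system with independent versions, a fixed random read quorum and many nodes. Bounded age requires room for a full copy at each node. Between the feasibility threshold and a full copy, each $1/r$ of storage is worth exactly one iteration of the logarithm. In cases 1 and 2 of Theorem 1, separate MDS coding with a periodic sequence of write quorum sizes is optimal up to a constant factor. Neither coding across versions nor adapting to the state of individual nodes improves that order.

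We have not determined the exponent in case 3. Our results also do not cover read quorums that grow with $n$, clients that retry a failed read, or correlated versions.

## Appendix

Throughout the appendix, $\alpha<1$ and $\lambda=1$. We realize the delays by giving each node an independent Poisson clock of rate 1. A transmission started at time $t$ is delivered at the node's first tick after $t+c$, unless it has been cancelled. By memorylessness this gives the required delay law. A node's content can then change only when its clock ticks.

### Entropy of Families of Cells

Fix the timing history. For a set $S$ of $r$ cells, let $\kappa(S)$ be the newest stamp of a version determined by $S$. We use three properties of a family of cells.

- It is *readable* if every $r$ of its cells determine a version. It is *$s$-readable* if, in addition, $\kappa(S)>s$ for all its $r$-subsets $S$.
- It is *homogeneous* if it is readable and $\kappa$ is the same for all its $r$-subsets. We call this value the stamp of the family.
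- It is *$\varphi$-spread after $s$* if each of its cells is $(\varphi,L)$-heavy for some $L$, and the corresponding windows are pairwise disjoint subsets of $(s,\infty)$. By convention, every family is $0$-spread.

We use the following form of Han's inequality [14]. If $U\subseteq\Omega$ are families of cells and $|U|=p\ge1$, then some $x\in U$ satisfies

$$H(\Omega-x)\ge\Big(1-\frac1p\Big)H(\Omega)+\frac1pH(\Omega\setminus U). \tag{3}$$

Indeed, the chain rule gives $\sum_{x\in U}H(x\mid\Omega-x)\le H(\Omega)-H(\Omega\setminus U)$, and we take the smallest term. The same holds under any common conditioning.

**Lemma 6.** *Let $(s_a,t_a]$, $1\le a\le p$, be disjoint intervals with $s_a\ge s$. Let $G_a$ be a family of cells with times at most $t_a$. If a set $U$ of stamps avoids all these intervals, then*

$$H_s(G_1,\dots,G_p\mid V_U)\ge\sum_a H_{s_a}(G_a).$$

*Proof.* Order the intervals from left to right and apply the chain rule. The families before $G_a$ are functions of $V_{\le s_a}$, so the $a$-th term is at least $H(G_a\mid V_{\le s_a},V_U)$. Each stamp in $U$ is either at most $s_a$ or greater than $t_a$. Versions of the latter kind are independent of $(G_a,V_{\le s_a})$. Hence this last entropy equals $H_{s_a}(G_a)$. ∎

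**Lemma 7.** *For each $h\ge r$ there is a number $Q(h)$, depending only on $h$, $r$ and $\alpha$, with the following property. Let $F,\mathcal X,\mathcal Y$ be disjoint families with readable union, where $|F|\le r$ and $|\mathcal X|=|\mathcal Y|=Q(h)$. Then there are $X\subseteq\mathcal X$ and $Y\subseteq\mathcal Y$ of size $h$ such that, for $r$-sets $S\subseteq F\cup X\cup Y$, the stamp $\kappa(S)$ depends only on $S\cap F$ and $|S\cap Y|$. The same holds with $\mathcal Y$ and $Y$ empty.*

*Proof.* The finite canonical Ramsey theorem [13] states the following. Given $k$ and $p$, color the $k$-subsets of a sufficiently large ordered set with any number of colors. Then there are a subset $P$ of size $p$ and a set of positions $Z\subseteq\{1,\dots,k\}$ such that two increasing $k$-tuples from $P$ have the same color exactly when they agree in all positions of $Z$.

Index both $\mathcal X$ and $\mathcal Y$ by $1,\dots,Q(h)$. Fix $F'\subseteq F$ with $k=r-|F'|\ge1$, and fix $0\le j\le k$. To an increasing $k$-tuple of indices, associate the set consisting of $F'$, the cells of $\mathcal X$ with the first $k-j$ indices, and the cells of $\mathcal Y$ with the last $j$ indices. Color the tuple by the value of $\kappa$ on this set.

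Apply the theorem, and suppose that $Z$ contains a position $i$. Fix the $i-1$ smallest and the $k-i$ largest elements of $P$, and let position $i$ range over the others. We obtain at least $p-r+1$ different versions, all determined by at most $p+r$ cells. Hence $p-r+1\le\alpha(p+r)$. This is false for large $p$ because $\alpha<1$. So $Z$ is empty and the coloring is constant on $P$.

There are at most $2^r(r+1)$ choices of $(F',j)$. If $Q(h)$ is large enough, we can treat them in succession and retain $2h$ indices on which all these colorings are constant. Take the first $h$ indices for $X$ and the last $h$ for $Y$. When $\mathcal Y$ is empty, use only $j=0$. ∎

Put $K_0=Q(r+2)$ and $K=Q(K_0)$. A *bundle* is a homogeneous family of $K_0$ cells. By Lemma 7, every readable family of $K$ cells contains a bundle.

**Lemma 8.**

1. *If a family of $K$ cells is $s$-readable and $\varphi$-spread after $s$, then it contains a cell $z$ with $H_s(z)\ge\varphi+1/r$.*
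2. *Suppose two disjoint bundles have different stamps, and their union is $s$-readable and $\varphi$-spread after $s$. Then the union contains a cell $z$ with $H_s(z)\ge\varphi+\sigma/r$.*

*Proof.* For part 1, take a bundle in the family, with stamp $k>s$. At most one window contains $k$, so we can choose a set $S$ of $r$ cells of the bundle whose windows avoid $k$. By Lemma 6,

$$H_s(S)=1+H_s(S\mid V_k)\ge1+r\varphi .$$

Subadditivity gives the required cell. Here and below, windows and Lemma 6 are not needed when $\varphi=0$.

For part 2, Lemma 7 gives subfamilies $X$ and $Y$ of the two bundles, of size $r+2$ each. Let $k_j$ be the stamp of an $r$-set with $j$ cells in $Y$. Since $k_0\ne k_r$, there is a $j$ for which $a=k_{j-1}$ and $b=k_j$ differ.

Let $\Omega$ consist of $p=r+1-j$ cells of $X$ and $j$ cells of $Y$, all with windows avoiding $a$ and $b$. Deleting any $X$-cell from $\Omega$ leaves a set that determines $V_b$. Deleting any $Y$-cell leaves a set that determines $V_a$. We have $\max(p,j)\ge q$, so by symmetry we may assume $p\ge q$.

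Lemma 6 gives

$$H_s(\Omega\mid V_b)=1+H_s(\Omega\mid V_a,V_b)\ge1+(r+1)\varphi,\qquad H_s(\Omega\cap Y\mid V_b)\ge j\varphi .$$

By (3), some $x\in\Omega\cap X$ satisfies

$$H_s(\Omega-x\mid V_b)\ge\Big(1-\frac1p\Big)\big(1+(r+1)\varphi\big)+\frac{j\varphi}p=1-\frac1p+r\varphi .$$

Since $\Omega-x$ determines $V_b$, we get $H_s(\Omega-x)\ge\sigma+r\varphi$. This set has $r$ cells, which proves the claim. ∎

### Proof of Lemma 3

Let $n\ge Q(2K_0+1)$, and suppose that a scheme has finite average age. Almost surely, nodes change one at a time and each configuration of contents lasts a positive time. Hence almost surely every configuration is readable. By Lemma 7, we can choose in each configuration a homogeneous family of $2K_0+1$ cells.

Consider two consecutive configurations. Take a bundle from the later family. Take a second bundle from the earlier family, avoiding the nodes of the first bundle and the node that changed. Both bundles are present in the later configuration. If their stamps differed, Lemma 8(2) with $s=-1$ and $\varphi=0$ would give $\alpha\ge\sigma/r$, contrary to the hypothesis.

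All the chosen families therefore have the initial stamp 0. At every time $t$, some read quorum has age $t$. So $\mathrm E[\Delta_{\mathcal R}(t)]\ge t/\binom nr$, which contradicts finite average age. ∎

### Sampling Stragglers

The source cannot foresee which nodes are about to become stragglers. Their contents are therefore typical, and contents from different times remain available to a single read. The next lemma makes this precise. We use $A$, $\tau$ and $T$ from Section III.

**Lemma 9.** *There is a constant $C_0\ge(10K)^r$, depending only on $r$ and $\alpha$, with the following property. Let $D\ge\max(C_0,A)$ be an integer, let $\Lambda=e^{C_0D}\le n$, and suppose that $\mathcal P(\psi,\Lambda)$ fails. Then there are a random array of cells, with $K$ cells at time $T+t$ in each row $t=1,\dots,D^2$, and an event $\mathcal E$ of probability at least $1-e^{-D}$, such that:*

1. *On $\mathcal E$, with $s_0=T+D^2-\Lambda$, any $D$ consecutive rows form an $s_0$-readable family, and every cell $z$ of the array has $H_{s_0}(z)<\psi$.*
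2. *If $\mathcal P(\varphi,L)$ holds, the first cell of each row is $(\varphi,L)$-heavy with probability at least $1/L-e^{-D}$.*
3. *For $t\ge2$, let $a_t$ be the maximum of $T+t-\kappa(S)$ over all $r$-sets $S$ in rows $t-1$ and $t$. Then $\mathrm E[a_t\mathbf 1_{\mathcal E}]\le C_0A$.*

*Proof.* Independently of everything else, draw a uniformly random sequence of $N=D^2K\lceil e^{2D}\rceil$ distinct nodes. For large $C_0$ we have $N\le e^{3D}\le n$. Split the sequence into equal lists, one for each position of the array.

For a position in row $t$, select the first node of its list whose clock does not tick in $(T+t,T+t+D]$. If there is none, select the first node of the list. The cell in that position is the content of the selected node at time $T+t$.

Let $\mathcal E$ be the event that none of the following occurs.

- We have $T+D^2>\tau$. This has probability at most $D^2/n$.
- Some list contains no node whose clock is silent as required. This has probability at most $D^2K\exp(-e^D)$.
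- At a time $T+t\le\tau$, a node listed for row $t$ has a $(\psi,\Lambda)$-heavy cell. Since $\mathcal P(\psi,\Lambda)$ fails, this has probability at most $N/\Lambda$.
- At some row time $T+t\le\tau$, some $r$ listed nodes have age greater than $\Lambda/2$. By Markov's inequality and a union bound, this has probability at most $2AD^2N^r/\Lambda$.
- For some row $t$, the number of clocks that tick in $(T+t-1,T+t]$ is outside $[n/4,3n/4]$. By Chebyshev's inequality, this has probability $O(D^2/n)$.

In the third and fourth bounds we used that $T+t$ has density at most $1/\tau$. For large $C_0$, each of the five bounds is at most $e^{-D}/5$.

For part 1, take $r$ cells within $D$ consecutive rows, the latest being in row $t$. On $\mathcal E$, they are all still stored at time $T+t$, on distinct listed nodes. They therefore determine a version with stamp at least $T+t-\Lambda/2>s_0$. Also, $s_0\ge T+t-\Lambda$, so a cell $z$ in row $t$ has $H_{s_0}(z)\le H_{T+t-\Lambda}(z)<\psi$.

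For parts 2 and 3, condition on $T$, on the source's private randomness, and on all ticks up to time $T+t$. This fixes which cells are heavy at that time and the age of every read quorum. The lists and the later ticks have a conditional law that is invariant under permutations of the nodes. So the first node selected in row $t$ is conditionally uniform. The laws of $T+t$ and $T$ differ by at most $D^2/\tau\le e^{-D}$ in total variation. This proves part 2.

Let $U$ be the set of nodes with no tick in $(T+t-1,T+t]$. The selection of rows $t-1$ and $t$ depends on the conditioned ticks only through $U$. Its conditional law is thus invariant under permutations that preserve $U$. When $n/4\le|U|\le3n/4$, every ordered $r$-tuple of distinct nodes has an orbit of size at least $(n/4-r)^r\ge(n/5)^r$.

Consequently, any $r$ given positions in these two rows hold a given tuple with probability at most $5^r$ times its probability under the uniform law. On $\mathcal E$, their cells are still stored at time $T+t\le\tau$. Summing over at most $(2K)^r$ choices of positions gives $\mathrm E[a_t\mathbf 1_{\mathcal E}]\le(10K)^rA$. ∎

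In the two remaining proofs we measure time from $T$, so that row $t$ has time $t$. Every window used below begins after $-D^2$, and hence after $s_0$. Since $\mathcal P(\psi,L)$ is monotone in $L$, it suffices in each case to prove $\mathcal P(\psi,e^{C_0D})$ for some $D$ of the required order, and then take $C$ large enough.

### Proof of Lemma 5

Let $\psi=\varphi+1/r$ and $D=\lceil C_0L^2\rceil$, and suppose that $\mathcal P(\psi,e^{C_0D})$ fails. In the array of Lemma 9, let $Z$ count the rows $t\le D$ whose first cell is $(\varphi,L)$-heavy. Then

$$\mathrm E[Z\mathbf 1_{\mathcal E}]\ge D\Big(\frac1L-2e^{-D}\Big)\ge\frac D{2L}\ge K\lceil L\rceil .$$

So some outcome in $\mathcal E$ has $Z\ge K\lceil L\rceil$. Taking every $\lceil L\rceil$-th of these heavy cells gives $K$ cells with disjoint windows. They form a family that is $s_0$-readable and $\varphi$-spread after $s_0$. By Lemma 8(1), one of them has $H_{s_0}(z)\ge\psi$. This contradicts Lemma 9(1). ∎

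### Proof of Lemma 4

Put $J=\lceil10KC_0A\rceil$ and $\psi=\beta/r$. For each pair $(\beta,\theta)$ we choose $D=O(A^\theta)$, suppose that $\mathcal P(\psi,e^{C_0D})$ fails, and contradict Lemma 9(1). Two observations are used repeatedly. First, by Lemma 9(3),

$$\Pr\{\mathcal E\text{ and }a_t\ge x\}\le\frac J{10Kx}. \tag{4}$$

Second, if $a_t<x$, then any $r$ cells of row $t$ determine a version with stamp greater than $t-x$. By subadditivity, row $t$ then contains a $(1/r,x)$-heavy cell.

**The pair $(2,1)$.** Take $D=KJ$. By (4), some outcome in $\mathcal E$ has $a_{jJ}<J$ for all $1\le j\le K$. Rows $J,2J,\dots,KJ$ then supply $K$ cells that are $(1/r,J)$-heavy and have disjoint windows. Lemma 8(1) gives a cell with $H_{s_0}(z)\ge2/r=\psi$, a contradiction.

**The pair $(3-1/q,2)$.** Take $D=3KJ^2$, and put $t_j=2jJ^2$ for $1\le j\le K$. We require, for every $j$, that

$$a_{t_j+J}<J\qquad\text{and}\qquad a_t<J^2\quad(t_j<t\le t_j+J).$$

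By (4), these requirements fail on a part of $\mathcal E$ of probability at most $1/5$. Fix an outcome in $\mathcal E$ that meets them, and choose a bundle in each row.

The bundle in row $t_j$ has stamp at most $t_j$. The bundle in row $t_j+J$ has stamp greater than $t_j$. So for some $t\in(t_j,t_j+J]$, the bundles in rows $t-1$ and $t$ have different stamps. Their union is $(t-J^2)$-readable. Lemma 8(2) with $\varphi=0$ gives a cell $z_j$ in these rows with $H_{t-J^2}(z_j)\ge\sigma/r$.

The window of $z_j$ lies in $(t_j-J^2,t_j+J]$, and these intervals are disjoint. Thus $z_1,\dots,z_K$ are $\sigma/r$-spread after $s_0$. Lemma 8(1) gives a cell with $H_{s_0}(z)\ge(\sigma+1)/r=\psi$, a contradiction.

**The pair $(3-4/(r+2),3/2)$.** Here

$$(r+2)\psi=3+\frac2r,\qquad \frac1r\le\psi\le\frac{1+\sigma}r. \tag{5}$$

Put

$$G=\lceil J^{3/2}\rceil,\qquad g=\lceil\sqrt J\,\rceil+1,\qquad D=3KG,\qquad t_0=KgG,$$

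and let $t_j=t_0+jJ$ for $1\le j\le K+1$. Then $t_0\ge KG+J^2$ and $t_{K+1}\le D^2$. We require that

- $a_{jG}<G$ for $1\le j\le Kg$;
- $a_{t_{j+1}}<J$ for $1\le j\le K$;
- $a_t<J^2$ for $t_1<t\le t_{K+1}$.

By (4) and $g\le3\sqrt J$, these requirements fail on a part of $\mathcal E$ of probability at most $3/10+1/10+1/10=1/2$. Fix an outcome in $\mathcal E$ that meets them. We find stragglers that decode a very old version, then a recent read that decodes a different version, and finally interpolate between the two.

*Step 1: stragglers with an old stamp.* Choose a $(1/r,G)$-heavy cell in each of the rows $G,2G,\dots,KgG$. Their windows are disjoint. Divide these cells, in time order, into $g$ groups of $K$, and choose a bundle in each group.

Two consecutive groups lie within $D$ consecutive rows. If their bundles had different stamps, Lemma 8(2) would give a cell with $H_{s_0}(z)\ge(1+\sigma)/r\ge\psi$. So all $g$ bundles have the same stamp. The first bundle lies in rows up to $KG$. Hence the last bundle, which we call $W$, has stamp

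$$\kappa(W)\le KG\le t_0-J^2. \tag{6}$$

*Step 2: a read that nearly decodes a new version.* Fix $1\le j\le K$. Start with $r$ cells of row $t_j$. Replace them one at a time by cells of the next row, and continue in this way up to row $t_{j+1}$. Each set along the way lies in two adjacent rows.

Say that a set *reveals* if, together with $V_{\le t_j}$, it determines a version with stamp greater than $t_j$. The first set does not reveal. The last set does, because $a_{t_{j+1}}<J$. Let $F_j$ be the set just before the first one that reveals, and let $z_j$ be the cell added at that step. Then

$$H_{t_j}(F_j)+H_{t_j}(z_j)\ge1 .$$

Suppose that $H_{t_j}(z_j)\ge\psi-1/r$ for all $j$. The time of $z_j$ lies in $(t_j,t_{j+1}]$, so these $K$ cells would be $(\psi-1/r)$-spread after $s_0$. They lie within $D$ consecutive rows, and Lemma 8(1) would contradict Lemma 9(1).

Hence for some $j$, writing $F=F_j$ and $s=t_j$, the set $F$ does not reveal and satisfies

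$$H_s(F)\ge\gamma,\qquad\text{where}\quad\gamma=1+\frac1r-\psi\le1. \tag{7}$$

The third requirement gives $\kappa(F)>t_0-J^2$. By (6), $\kappa(F)\ne\kappa(W)$.

*Step 3: interpolation.* Apply (3) repeatedly with $U=\Omega$, deleting one cell of $F$ at a time. With (7), this orders $F$ as $f_1,\dots,f_r$ so that

$$H_s(f_1,\dots,f_i)\ge i\gamma/r\qquad(1\le i\le r).$$

The families $W$ and $F$ are disjoint and lie within $D$ consecutive rows. By Lemma 7, there is $X\subseteq W$ of size $r+2$ with the following property. For each $0\le i\le r$, the cells $f_1,\dots,f_i$ together with any $r-i$ cells of $X$ have one and the same stamp $k_i$.

The cells of $X$ are functions of $V_{\le s}$, and $F$ does not reveal. Therefore $s_0<k_i\le s$ for all $i$. Since $k_0=\kappa(W)\ne\kappa(F)=k_r$, there is an $i$ for which $a=k_{i-1}$ and $b=k_i$ differ.

Let $\Omega$ consist of $f_1,\dots,f_i$ and $r+1-i$ cells of $X$ whose windows avoid $a$ and $b$. Then $\Omega$ determines both $V_a$ and $V_b$. Apply Lemma 6, treating each chosen cell of $X$ as its own family and $f_1,\dots,f_i$ as one family with interval $(s,s+J]$. Using (7) and then (5),

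$$H_{s_0}(\Omega)=2+H_{s_0}(\Omega\mid V_a,V_b)\ge2+\frac{r+1-i}r+\frac{i\gamma}r\ge2+\frac1r+\gamma=(r+1)\psi .$$

But $\Omega$ has $r+1$ cells, and each has $H_{s_0}(z)<\psi$ by Lemma 9(1). This contradiction completes the proof. ∎
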